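# Identifying Representations from Finitely Many Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable representation can make it possible to predict the effect of interventions that never occur in the training data. We study this in the Rep4Ex model of Saengkyongam et al. (2024): an exogenous action $A$ shifts a latent vector $Z\in\mathbb R^d$, and one observes $A$, an injective transformation $X$ of $Z$, and an outcome $Y$. When the distribution of the latent noise is unknown, existing guarantees for this model require $A$ to vary over an open set. We show that $d+2$ action values generically suffice and that fewer never do. More precisely, for a generic noise density, $Z$ is identified up to an affine map if and only if the observed shifts generate a dense subgroup of $\mathbb R^d$. Given $d+3$ distinct shifts, the mixing function and the encoder need only be measurable. In that case we also characterize the identified interventions within the affine hull of the observed actions, with no rank condition on the effect of $A$. For *every* analytic noise density, $(d+2)(d+3)/2$ suitably placed actions suffice, without any condition on the characteristic function.

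## 1 Introduction

A main reason to seek identifiable representations is that they may support predictions outside the training distribution. Saengkyongam et al. (2024) made this concrete in the model
$$Z=M_0A+V,\qquad X=g_0(Z),\qquad Y=\ell(Z)+U .$$
They show that an encoder recovering $Z$ up to an affine map identifies $\mathbb E[Y\mid \mathrm{do}(A=a^\star)]$ for unseen $a^\star$ (their Theorem 4). Their main result (Theorem 6) provides such an encoder under the following assumptions: the support of $A$ contains an open set, $M_0$ has full row rank, $V$ has an analytic density and a characteristic function without zeros, and $g_0$ and the encoder are differentiable and Lipschitz.

Experiments, however, usually have finitely many conditions. In this paper we ask how many are needed if the distribution of $V$ is unknown. We consider encoders $\phi$ for which a residual $\phi(X)-WA$ is independent of $A$. The true unmixing function has this property, so the constraint adds no modelling assumption. We obtain three results.

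1. **A sharp condition for affine identifiability** (Theorem 9, Corollary 10). For a generic density of $V$, affine identifiability holds exactly when the shifts $M_0(a-a')$, $a,a'\in\operatorname{supp}(A)$, generate a dense subgroup of $\mathbb R^d$. If $M_0$ has full row rank, almost every choice of $d+2$ actions has this property, and no choice of $d+1$ actions does. A local Lipschitz condition is used only when there are exactly $d+2$ shifts.

2. **The range of extrapolation** (Theorem 3, Corollary 10). For a generic density and at least $d+3$ distinct shifts, we determine the points $a^\star$ in the affine hull of $\operatorname{supp}(A)$ at which the whole interventional distribution of $Y$ is identified. The matrix $M_0$ is arbitrary, so $A$ may have smaller dimension than $Z$.

3. **All analytic densities** (Theorem 11). If $V$ has an analytic density and $M_0$ has full row rank, then $d+2$ generic actions and their pairwise midpoints identify $Z$. This gives the identification obtained by Saengkyongam et al. without an open support, a condition on the characteristic function, or any smoothness of $g_0$ and $\phi$.

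Genericity is a property of the true density alone. It does not depend on $g_0$, $M_0$ or the actions, and it is not required of competing models. It holds almost surely after an arbitrarily small random perturbation of any positive $C^2$ density (Proposition 8).

### 1.1 Relation to existing work

Lin et al. (2025) adapt the Rep4Ex argument to treatment representations. They already impose independent residuals, but their theorem assumes an open support, bounded completeness and bounded derivatives. The equation $g_0^{-1}(X)=M_0A+V$ is also close to the simultaneous equations model of Matzkin (2008). For that model, Berry and Haile (2018) use independence to obtain identification under smoothness and generic conditions on the density, with instruments varying over a small open ball. These arguments differentiate with respect to the action, which is impossible on a finite support.

Finitely many environments are known to suffice under exponential family assumptions (Khemakhem et al., 2020). Closest to our setting, von Kügelgen et al. (2025) identify additive latent shifts from $d+1$ environments when both the true and the competing noise are Gaussian and the mixing functions are $C^2$ diffeomorphisms. Our result says that leaving the noise unspecified generically costs exactly one more environment. Yi et al. (2026) reduce identifiability in a broad class of models to the preservation of density ratios, and leave the ensuing rigidity question to model-specific arguments. Theorem 9 is such a rigidity result for nonparametric location families. Ahuja et al. (2022) describe identifiability through equivariance when observations before and after a mechanism are paired. Here the pairing has to be recovered from unpaired distributions.

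Independence has also been used to compensate for discrete instruments when the treatment is observed (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Loh, 2019). For $d=1$ and monotone encoders, the pairing is given by matching quantiles, as in transformation models for durations (Abbring and Ridder, 2015). In higher dimensions there is no such canonical pairing, and this is the main difficulty below.

## 2 Intervention extrapolation via equivariant representations

We first isolate the property of an encoder that is needed for extrapolation.

**Setting 1.** Let $A\in\mathbb R^k$, $Z\in\mathbb R^d$, $X\in\mathbb R^m$ and $Y\in\mathbb R$ follow the structural causal model (SCM)
$$A:=\epsilon_A,\qquad Z:=M_0A+V,\qquad X:=g_0(Z),\qquad Y:=\ell(Z)+U, \tag{1}$$
where $\epsilon_A$ is independent of $(V,U)$. The functions $g_0$ and $\ell$ are Borel, $g_0$ is injective, $Y$ and $U$ are integrable, and $V$ has a density $f$ that is positive almost everywhere.

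**Notation.** Unless a measure is named, "null" and "a.e." refer to Lebesgue measure. The law of $M_0a+V$ is $\mu_a$. An *encoder* is a Borel map $\phi:\mathbb R^m\to\mathbb R^d$ that is injective on $\operatorname{Im}(g_0)$, and we always write $h:=\phi\circ g_0$. Injective Borel maps send Borel sets to Borel sets (Kechris, 1995, Section 15.A). Hence $h^{-1}$ is Borel, and every injective Borel $h:\mathbb R^d\to\mathbb R^d$ comes from an encoder.

Let $G$ be the closure of the additive group generated by $\{M_0(a-a'):a,a'\in\operatorname{supp}(A)\}$. Writing $\operatorname{aff}$ for the affine hull, define
$$\mathcal A^\star:=\{a^\star\in\operatorname{aff}(\operatorname{supp}(A)) : M_0(a^\star-a)\in G\ \text{ for all } a\in\operatorname{supp}(A)\}. \tag{2}$$
If $G=\mathbb R^d$, then $\mathcal A^\star$ is the whole affine hull. If $\operatorname{supp}(A)$ has an interior point, then $\mathcal A^\star=\mathbb R^k$, whatever the rank of $M_0$.

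**Definition 1 (Equivariance and affine identifiability).** An encoder $\phi$ is *equivariant* with matrix $W\in\mathbb R^{d\times k}$ if, for all $a,a'\in\operatorname{supp}(A)$,
$$h\big(z+M_0(a-a')\big)=h(z)+W(a-a')\quad\text{for a.e. } z. \tag{3}$$
It *aff-identifies* $g_0^{-1}$ if $h(z)=Hz+c$ for a.e. $z$, for some invertible $H$ and some $c$.

For continuous $h$ these identities hold everywhere, and the second notion is that of Saengkyongam et al. (2024). Proofs are collected in Appendix C.

**Proposition 2 (Consequences of equivariance).** *Assume Setting 1 and let $\phi$ be equivariant with matrix $W$.*

*(i) Equation (3) holds for all $a,a'\in\mathcal A^\star$.*

*(ii) There is an injective Borel map $\kappa$ such that $\phi(X)-WA=\kappa(V)$ a.s. and, for each $a^\star\in\mathcal A^\star$, $h(M_0a^\star+V)=Wa^\star+\kappa(V)$ a.s.*

*(iii) If $G=\mathbb R^d$, then $\phi$ aff-identifies $g_0^{-1}$.*

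By (ii), the residual of an equivariant encoder is a control variable in the sense of Newey et al. (1999). The next theorem extends the control function step of Saengkyongam et al. It needs no differentiability and no interior point of $\operatorname{supp}(A)$.

**Theorem 3.** *Assume Setting 1, let $\phi$ be equivariant with matrix $W$, and put $\tilde V:=\phi(X)-WA$. There are Borel functions $\nu,\psi$ with*
$$\mathbb E[Y\mid\phi(X),\tilde V]=\nu(\phi(X))+\psi(\tilde V)\quad\text{a.s.} \tag{4}$$
*For every such pair and every $a^\star\in\mathcal A^\star$,*
$$Y+\nu(Wa^\star+\tilde V)-\nu(\phi(X))=\ell(M_0a^\star+V)+U\quad\text{a.s.} \tag{5}$$
*In particular, the left-hand side has the distribution of $Y$ under $\mathrm{do}(A=a^\star)$.*

Within the affine hull, one cannot go beyond $\mathcal A^\star$, even if $Z$ is observed.

**Proposition 4 (Limits of extrapolation).** *Assume Setting 1 and let $a^\star\in\operatorname{aff}(\operatorname{supp}(A))\setminus\mathcal A^\star$. There is an SCM in Setting 1 with the same law of $(A,Z,X,Y)$ and a different law of $Y$ under $\mathrm{do}(A=a^\star)$.*

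## 3 Identification of the unmixing function from finitely many actions

Equivariance refers to the unknown $g_0$ and $M_0$, so it has to be deduced from an observable constraint. Saengkyongam et al. use *linear invariance*, which asks that $\mathbb E[\phi(X)\mid A]$ be affine in $A$. That constraint cannot give the results we are after.

**Proposition 5 (Linear invariance does not suffice).** *Assume Setting 1 with $A$ and $V$ square integrable. Suppose that $\operatorname{supp}(A)$ is finite or that the characteristic function of $V$ has a zero. Then there is a linearly invariant encoder for which $h$ is a smooth, bi-Lipschitz, non-affine bijection.*

We therefore use the whole distribution of the residual.

**Definition 6 (Residual invariance).** An encoder $\phi$ is *residual invariant* with matrix $W\in\mathbb R^{d\times k}$ if
$$\phi(X)-WA\ \text{ is independent of }\ A. \tag{6}$$

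Equivariant encoders are residual invariant by Proposition 2(ii). Even under (6), conditions on both the actions and the density are needed.

**Proposition 7 (Two obstructions).** *Assume Setting 1. In each of the following cases there is a residual invariant encoder for which $h$ is a smooth, bi-Lipschitz, non-affine bijection.*

*(i) $G\ne\mathbb R^d$.*

*(ii) $d=k=2$, $M_0=I$, $\operatorname{supp}(A)=[-1,1]^2$ and $f(v)=\frac14e^{-|v_1|-|v_2|}$.*

We will show that the second obstruction is exceptional. For a positive $C^1$ function $f$ and a finite set $P\subset\mathbb R^d$, let
$$J_f(P):=\big(p,\ f(p),\ \nabla\log f(p)\big)_{p\in P}.$$
For a field $K\subseteq\mathbb R$ and a list $y$ of real numbers, $\operatorname{trdeg}_K y$ is the largest number of entries of $y$ that are algebraically independent over $K$. We write $\mathbb Q(\xi)$ for the field generated by the entries of $\xi$.

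**Assumption 1 (Generic density).** The density $f$ is positive and $C^1$. There is $C<\infty$ such that, for every $n\ge1$ and a.e. $\xi\in\mathbb R^n$,
$$\operatorname{trdeg}_{\mathbb Q(\xi)}J_f(P)\ \ge\ (d+1)|P|-C\qquad\text{for all finite }P\subset\mathbb R^d. \tag{7}$$

The list $J_f(P)$ has $(2d+1)|P|$ entries. By moving the points of $P$, one expects to be able to force $d|P|$ algebraic relations among them. Assumption 1 says that, up to a constant, no more can be forced. It is modelled on Schanuel-type conditions for generic functions in model theory (Zilber, 2002). The next result shows that it is typical, in the spirit of prevalence (Hunt et al., 1992).

**Proposition 8 (Almost every density is generic).** *Let $f_0$ be a positive $C^2$ density and let $\varepsilon>0$. Let $\chi_1,\chi_2,\dots$ enumerate the functions $\cos(\omega^\top v)$ and $\sin(\omega^\top v)$ with $\omega\in\mathbb Q^d$, $\|\omega\|\le1$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-1,1]$. Then, with probability one, the density proportional to*
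$$F:=f_0\exp\Big(\varepsilon\sum_{n\ge1}2^{-n}\zeta_n\chi_n\Big)$$
*satisfies Assumption 1 with $C=1$.*

We can now state the main result.

**Theorem 9.** *Assume Setting 1 and Assumption 1, and let $\phi$ be an encoder. Suppose that*

*(a) the set $M_0\operatorname{supp}(A)$ has at least $d+3$ points, or*

*(b) $G=\mathbb R^d$ and $\phi\circ g_0$ is locally Lipschitz.*

*Then, for every $W\in\mathbb R^{d\times k}$,*
$$\phi\text{ is residual invariant with matrix }W\iff\phi\text{ is equivariant with matrix }W .$$

The idea is as follows. Translations in the encoder's space pull back to commuting maps of the latent space that carry the distributions $\mu_a$ to one another. Along an orbit of these maps, the change of variables formula gives algebraic relations among values of $f$. Assumption 1 limits the number of such relations, and an isoperimetric argument then forces the maps to be the true shifts.

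**Corollary 10.** *Assume Setting 1 and Assumption 1.*

*(i) $G=\mathbb R^d$ if and only if every residual invariant encoder with locally Lipschitz $\phi\circ g_0$ aff-identifies $g_0^{-1}$. If $M_0\operatorname{supp}(A)$ has at least $d+3$ points, the Lipschitz condition can be omitted.*

*(ii) If $M_0\operatorname{supp}(A)$ has at most $d+1$ points, then $G\ne\mathbb R^d$. If $M_0$ has full row rank, then for a.e. $(a_1,\dots,a_{d+2})$ we have $G=\mathbb R^d$ whenever $\operatorname{supp}(A)$ contains these points.*

*(iii) Let $M_0\operatorname{supp}(A)$ have at least $d+3$ points and let $a^\star\in\operatorname{aff}(\operatorname{supp}(A))$. All SCMs in Setting 1 with the given law of $(A,X,Y)$ agree on the law of $Y$ under $\mathrm{do}(A=a^\star)$ if and only if $a^\star\in\mathcal A^\star$.*

As an example, consider a control condition and $k\ge d+1$ single perturbations, so that $\operatorname{supp}(A)$ consists of $0$ and the unit vectors. For almost every $M_0$ we have $G=\mathbb R^d$ and $\mathcal A^\star=\mathbb R^k$. Theorems 9 and 3 then cover all doses and combinations of the perturbations.

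Assumption 1 excludes special densities such as the Gaussians. These are covered by the following theorem, at the price of a larger design.

**Theorem 11.** *Assume Setting 1, let $f$ be real analytic, and let $M_0$ have full row rank. For all $(a_1,\dots,a_{d+2})$ outside a null set depending only on $f$ and $M_0$, the following holds. If*
$$\{(a_i+a_l)/2:\ 1\le i\le l\le d+2\}\subseteq\operatorname{supp}(A),$$
*then every residual invariant encoder aff-identifies $g_0^{-1}$ and is equivariant with the same matrix. In particular, the conclusion holds whenever $\operatorname{supp}(A)$ has an interior point.*

## 4 Conclusion

For a generic noise density, the group $G$ generated by the observed shifts governs both the recovery of the representation and the range of extrapolation. The minimal number of actions for affine identifiability is $d+2$.

We have not determined whether $d+2$ actions suffice for every analytic density, or whether the Lipschitz condition in Theorem 9(b) can be removed. Our results concern population distributions. Since $G$ can change under arbitrarily small changes of the actions, finite-sample guarantees will need quantitative assumptions.

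## References

- Abbring, J. H. and Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. *Econometric Theory* 31.
- Ahuja, K., Hartford, J. and Bengio, Y. (2022). Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*.
- Berry, S. T. and Haile, P. A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.
- Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Hamidoune, Y. O. (1996). An isoperimetric method in additive theory. *Journal of Algebra* 179.
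- Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Lin, S., Lan, H. and Syrgkanis, V. (2025). Learning treatment representations for downstream instrumental variable regression. arXiv:2506.02200.
- Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.
- Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76.
- Newey, W. K., Powell, J. L. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.
- Saengkyongam, S., Rosenfeld, E., Ravikumar, P., Pfister, N. and Peters, J. (2024). Identifying representations for intervention extrapolation. *ICLR*. arXiv:2310.04295.
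- Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.
- Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.
- von Kügelgen, J., Ketterer, J., Vollenweider, M., Scholkemper, M., Shen, X., Meinshausen, N. and Peters, J. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.
- Yi, S., Lu, Y., Squires, C. and Ravikumar, P. (2026). Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509.
- Zilber, B. (2002). A theory of a generic function with derivations. *Contemporary Mathematics* 302.

## Appendix A. Remarks on the assumptions

**Remark 12.** (i) Linearity in $A$ is not needed to identify the representation. Suppose that $Z=m_0(A)+V$ and that $\phi(X)-w(A)$ is independent of $A$, with $m_0$ and $w$ continuous. The proofs of Lemma 14 and Theorem 9 apply with $M_0a$ and $Wa$ replaced by $m_0(a)$ and $w(a)$. By Lemma 13, affine identifiability follows if the differences $m_0(a)-m_0(a')$ generate a dense subgroup.

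(ii) Suppose that a Borel map $h$ is injective only on a Borel set $E$ with null complement. It can be made injective by a change on a null set: choose an uncountable null Borel set $E_0\subset E$ and map $E_0\cup E^c$ onto $h(E_0)$ by a Borel isomorphism.

## Appendix B. Auxiliary lemmata

We use the following classical fact. Every closed subgroup of $\mathbb R^d$ has the form
$$\mathbb Rv_1+\dots+\mathbb Rv_p+\mathbb Zv_{p+1}+\dots+\mathbb Zv_r$$
with $v_1,\dots,v_r$ linearly independent. In particular, for $\gamma\notin G$ there is $\omega\in\mathbb R^d$ with
$$\omega^\top G\subseteq2\pi\mathbb Z\quad\text{and}\quad\omega^\top\gamma\notin2\pi\mathbb Z. \tag{8}$$

**Lemma 13.** *Let $g:\mathbb R^d\to\mathbb R^n$ be Borel. Let $G_g$ be the set of $\gamma$ for which $g(\cdot+\gamma)-g$ is a.e. equal to a constant $c(\gamma)$. Then $G_g$ is a closed subgroup, and $c$ is the restriction of a linear map $H$. If $G_g=\mathbb R^d$, then $g(z)-Hz$ is a.e. constant.*

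*Proof.* Clearly $G_g$ is a group and $c$ is additive. Let $\gamma_i\in G_g$ converge to $\gamma$. Translation is continuous for local convergence in measure, so the constants $c(\gamma_i)$ converge in that sense to $g(\cdot+\gamma)-g$. The limit is therefore a.e. constant. Hence $G_g$ is closed and $c$ is continuous. By the form of closed subgroups, $c$ extends to a linear map $H$. If $G_g=\mathbb R^d$, then $g(z)-Hz$ is a.e. invariant under each translation, and hence a.e. constant by Fubini's theorem. ∎

**Lemma 14.** *Assume Setting 1 and let $\phi$ be residual invariant with matrix $W$.*

*(i) For all $a,a'\in\operatorname{supp}(A)$, the image measure $h_*\mu_a$ is the translate of $h_*\mu_{a'}$ by $W(a-a')$.*

*(ii) Let $\mathcal A_0\subseteq\operatorname{supp}(A)$ be finite and nonempty, and let $\Delta$ be the group generated by $\{W(a-a'):a,a'\in\mathcal A_0\}$. There is a Borel set $\Omega$ with null complement on which*
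$$\sigma_\delta z:=h^{-1}(h(z)+\delta),\qquad\delta\in\Delta,$$
*defines a free action of $\Delta$ by Borel bijections that preserve null sets.*

*(iii) Let $j_\delta>0$ be a density of the measure $E\mapsto\operatorname{Leb}(\sigma_\delta E)$, with $j_0=1$. For $\beta\in\Delta$, $a,a'\in\mathcal A_0$ and $\delta=W(a-a')$,*
$$f(\sigma_{\beta+\delta}z-M_0a)\,j_{\beta+\delta}(z)=f(\sigma_\beta z-M_0a')\,j_\beta(z)\quad\text{for a.e. }z. \tag{9}$$

*Proof.* (i) By (6) and the independence of $A$ and $V$, the law of $h(M_0a+V)-Wa$ is the same for $\mathbb P_A$-a.e. $a$. The map $a\mapsto\mu_a$ is continuous in total variation, and hence so is $a\mapsto h_*\mu_a$. The law in question is thus weakly continuous in $a$, and so it is constant on $\operatorname{supp}(A)$.

(ii) Each $\mu_a$ is equivalent to Lebesgue measure, so all measures $h_*\mu_a$ have the same null sets. By (i), this family of null sets is invariant under translation by $\Delta$. Therefore the $\Delta$-invariant Borel set $\bigcap_{\delta\in\Delta}(h(\mathbb R^d)-\delta)$ has full $h_*\mu_a$-measure. Let $\Omega$ be its preimage under $h$. On $\Omega$, the maps $\sigma_\delta$ are conjugate to translations, so they form a free action. They preserve null sets because $E$ is null if and only if $h_*\mu_a(h(E))=0$.

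(iii) By (i), $\mu_a(\sigma_\delta E)=\mu_{a'}(E)$ for Borel $E\subseteq\Omega$. Hence $\mu_a(\sigma_{\beta+\delta}E)=\mu_{a'}(\sigma_\beta E)$. The two sides of (9) are the densities of these two measures. ∎

A list $y$ is algebraically dependent over $\mathbb Q(\xi)$ if and only if some integer polynomial $Q$ satisfies $Q(\xi,y)=0$ and $Q(\xi,\cdot)\not\equiv0$. It follows that
$$\{(\xi,y):\operatorname{trdeg}_{\mathbb Q(\xi)}y<q\}\ \text{ is a countable union of closed sets.} \tag{10}$$

The next lemma removes the constant in (7) and allows arbitrary fixed parameters. This is why Assumption 1 need not depend on the actions.

**Lemma 15.** *Let $f$ satisfy Assumption 1 and let $t\in\mathbb R^r$. Let $y_1,\dots,y_s$ be injective Borel maps into $\mathbb R^d$, defined on a Borel subset of $\mathbb R^d$ with null complement. Put $P(z):=\{y_1(z),\dots,y_s(z)\}$. Then*
$$\operatorname{trdeg}_{\mathbb Q(z,t)}J_f(P(z))\ge(d+1)|P(z)|\quad\text{for a.e. }z.$$

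*Proof.* The set $E$ on which the inequality fails is Borel by (10). Suppose that it has positive measure, and take an integer $n>r+C$. For each $z$, only finitely many $z'$ satisfy $P(z)\cap P(z')\neq\emptyset$. We can therefore choose $\xi=(z_1,\dots,z_n)\in E^n$ such that (7) holds and the sets $P(z_l)$ are pairwise disjoint. Their union $P$ satisfies
$$\operatorname{trdeg}_{\mathbb Q(\xi)}J_f(P)\le r+\sum_{l=1}^n\operatorname{trdeg}_{\mathbb Q(z_l,t)}J_f(P(z_l))\le r+(d+1)|P|-n .$$
This contradicts (7). ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 2

By (3) and Lemma 13, there is a matrix $H$ such that $h(\cdot+\gamma)=h+H\gamma$ a.e. for every $\gamma\in G$. Comparing with (3) gives $W(a-a')=HM_0(a-a')$ for $a,a'\in\operatorname{supp}(A)$, and then for $a,a'$ in the affine hull. This proves (i).

For (ii), fix $a_1\in\operatorname{supp}(A)$ and let $\kappa(v):=h(M_0a_1+v)-Wa_1$. By (i), $h(M_0a+V)=Wa+\kappa(V)$ a.s. for each $a\in\mathcal A^\star$. Since $\operatorname{supp}(A)\subseteq\mathcal A^\star$ and $A$ is independent of $V$, Fubini's theorem allows us to substitute $A$ for $a$.

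If $G=\mathbb R^d$, Lemma 13 gives $h(z)=Hz+c$ a.e. A nonzero $\gamma\in\ker H$ would give $h(\cdot+\gamma)=h$ a.e., which contradicts injectivity. This proves (iii). ∎

### C.2 Proof of Theorem 3

By Proposition 2(ii), $(\phi(X),\tilde V)=(h(Z),\kappa(V))$ a.s., with $h$ and $\kappa$ injective. Conditioning on this pair is thus the same as conditioning on $(Z,V)$. Let $\lambda(V):=\mathbb E[U\mid V]$. Since $A$ is independent of $(U,V)$, we have $\mathbb E[U\mid A,V]=\lambda(V)$, and so
$$\mathbb E[Y\mid Z,V]=\ell(Z)+\lambda(V).$$
Hence $\nu=\ell\circ h^{-1}$ and $\psi=\lambda\circ\kappa^{-1}$, extended by zero, satisfy (4).

Now let $(\nu,\psi)$ be any pair satisfying (4), and put $\rho:=\nu\circ h-\ell$. Then $\rho(M_0A+V)=\lambda(V)-\psi(\kappa(V))$ a.s. Thus $\rho(M_0a+\cdot)=\lambda-\psi\circ\kappa$ a.e. for $\mathbb P_A$-a.e. $a$, and these $a$ are dense in $\operatorname{supp}(A)$. By Lemma 13, $\rho(\cdot+\gamma)=\rho$ a.e. for every $\gamma\in G$. Since $M_0(a^\star-A)\in G$ a.s., Fubini's theorem gives $\rho(M_0a^\star+V)=\rho(Z)$ a.s. Using Proposition 2(ii) again,
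$$\nu(Wa^\star+\tilde V)-\nu(\phi(X))=\nu(h(M_0a^\star+V))-\nu(h(Z))=\ell(M_0a^\star+V)-\ell(Z)\quad\text{a.s.}$$
Adding $Y=\ell(Z)+U$ yields (5). ∎

### C.3 Proof of Proposition 4

Choose $a_1\in\operatorname{supp}(A)$ with $\gamma:=M_0(a^\star-a_1)\notin G$, and let $\omega$ be as in (8). For $r>0$, replace $\ell$ and $U$ by
$$\ell_r(z):=\ell(z)+r\cos\big(\omega^\top(z-M_0a_1)\big),\qquad U_r:=U-r\cos(\omega^\top V).$$
Since $\omega^\top M_0(A-a_1)\in2\pi\mathbb Z$ a.s., the observed outcome is unchanged. Under $\mathrm{do}(A=a^\star)$, the outcome changes by
$$r\big[\cos(\omega^\top V+\omega^\top\gamma)-\cos(\omega^\top V)\big].$$
The bracket is a.s. nonzero. The absolute value of the new outcome therefore tends to infinity a.s. as $r\to\infty$, so its law differs from the original one for large $r$. ∎

### C.4 Proof of Proposition 5

If the characteristic function vanishes at $\omega$, let $\chi(z):=\sin(\omega^\top z)$. If $\operatorname{supp}(A)$ is finite, let $\chi\neq0$ be a smooth, compactly supported solution of the finitely many linear equations $\int\chi\,d\mu_a=0$, $a\in\operatorname{supp}(A)$. In both cases $\chi$ is bounded, Lipschitz and nonconstant, and $\mathbb E[\chi(Z)\mid A]=0$.

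For a sufficiently short vector $v\ne0$, the map $h(z):=z+\chi(z)v$ is a smooth, bi-Lipschitz, non-affine bijection. It satisfies $\mathbb E[h(Z)\mid A]=M_0A+\mathbb E[V]$. ∎

### C.5 Proof of Proposition 7

(i) By (8), there is $\omega\ne0$ with $\omega^\top G\subseteq2\pi\mathbb Z$. Let
$$h(z):=z+\frac{\sin(\omega^\top z)}{2\|\omega\|^2}\,\omega .$$
The second term is $\frac12$-Lipschitz and $G$-periodic. Hence $h$ is a smooth, bi-Lipschitz, non-affine bijection, and the encoder is equivariant with matrix $M_0$. By Proposition 2(ii), it is residual invariant.

(ii) On $(1,\infty)^2$, every $\mu_a$ with $a\in[-1,1]^2$ has density proportional to $e^{-z_1-z_2}$. Let $\chi\ne0$ be smooth with compact support in this quadrant. The flow of the vector field $e^{z_1+z_2}(\partial_2\chi,-\partial_1\chi)$ preserves $e^{-z_1-z_2}dz$, and hence each $\mu_a$. Let $h$ be the flow at a small positive time. It is the identity outside a compact set but not everywhere, so it is not affine. Given $A=a$, the residual $h(Z)-A$ has the law of $V$. ∎

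### C.6 Proof of Proposition 8

Fix $\xi$ and an integer $r\ge1$, and put $q:=(d+1)r$. We first show that, almost surely,
$$\operatorname{trdeg}_{\mathbb Q(\xi)}J_F(P)\ge q\quad\text{for all }P\text{ with }|P|=r. \tag{11}$$

A real vector of transcendence degree less than $q$ over $\mathbb Q(\xi)$ lies in a real algebraic set $\Sigma$ of dimension less than $q$ that is defined over $\mathbb Q(\xi)$. There are countably many such sets. Each is a finite union of smooth manifolds of dimension less than $q$ (Bochnak et al., 1998, Chapter 2). It suffices to fix $\Sigma$ and show that, almost surely, no tuple $\mathbf p=(p_1,\dots,p_r)$ of distinct points has $J_F(\mathbf p)\in\Sigma$.

For each such tuple, the vectors $(\chi_n(p_l),\nabla\chi_n(p_l))_{l\le r}$, $n\ge1$, span $\mathbb R^q$. Indeed, if $(\alpha_l,\beta_l)_{l\le r}$ is orthogonal to all of them, then
$$\sum_{l=1}^r(\alpha_l+\mathrm i\,\beta_l^\top\omega)\,e^{\mathrm i\omega^\top p_l}=0$$
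for all rational $\omega$ in the unit ball. By continuity and analyticity, this holds for all $\omega$. Exponentials with distinct frequencies are linearly independent over the polynomials, so all $\alpha_l$ and $\beta_l$ vanish.

The space of tuples is therefore covered by countably many open sets $O$, on each of which a fixed choice of $q$ indices gives a basis. Fix $O$, let $\zeta'\in[-1,1]^q$ be the coefficients with these indices, and condition on all other coefficients. For $\mathbf p\in O$,
$$\big(\log F(p_l),\nabla\log F(p_l)\big)_{l\le r}=E(\mathbf p)\zeta'+w(\mathbf p),$$
where $E(\mathbf p)$ is an invertible matrix. Both $E$ and $w$ are $C^1$, since $f_0$ is $C^2$ and the series converges uniformly with all its derivatives.

If $J_F(\mathbf p)\in\Sigma$ for some $\mathbf p\in O$, then $\zeta'$ lies in the image of a relatively open subset of $\Sigma$ under the $C^1$ map
$$(p_l,y_l,y_l')_{l\le r}\longmapsto E(\mathbf p)^{-1}\big((\log y_l,y'_l)_{l\le r}-w(\mathbf p)\big),$$
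which is defined for $\mathbf p\in O$ and $y_l>0$. This image is null in $\mathbb R^q$ because $\dim\Sigma<q$. This proves (11) for fixed $\xi$.

The map $(\zeta,\mathbf p)\mapsto J_F(\mathbf p)$ is continuous, and $[-1,1]^{\mathbb N}$ is compact. By (10), the set of $(\zeta,\xi)$ for which (11) fails is the projection of a $\sigma$-compact set, and so it is Borel. By Fubini's theorem, almost surely (11) holds for all $r$ and for a.e. $\xi$ of each length. Finally, normalizing $F$ involves a single constant, which lowers the transcendence degree by at most one. ∎

### C.7 Proof of Theorem 9

Equivariance implies residual invariance by Proposition 2(ii). For the converse, let $\phi$ be residual invariant with matrix $W$, and let $a,a'\in\operatorname{supp}(A)$. We prove (3).

No probability measure is invariant under a nonzero translation. So if $M_0a=M_0a'$, then Lemma 14(i) gives $Wa=Wa'$, and (3) is trivial. Assume from now on that $M_0a\ne M_0a'$.

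A group with at most $d$ generators is not dense in $\mathbb R^d$, since it is a lattice or lies in a proper subspace. Hence, if (b) holds and (a) fails, $M_0\operatorname{supp}(A)$ has exactly $d+2$ points. Below, "case (b)" refers to this situation. Set
$$(N,\theta):=\begin{cases}(d+3,\ d+1)&\text{in case (a)},\\ \big(d+2,\ \frac{d^2+2d}{d+1}\big)&\text{in case (b)}.\end{cases}$$
In both cases $\eta:=N-1-\theta>0$.

Choose $a_1=a'$, $a_2=a$ and $a_3,\dots,a_N\in\operatorname{supp}(A)$ such that the points $t_i:=M_0a_i$ are distinct. Put
$$\tau_i:=t_i-t_1,\qquad s_i:=W(a_i-a_1),\qquad T:=\{t_1,\dots,t_N\},\qquad S:=\{s_1,\dots,s_N\}.$$
Then $s_1=0$. The $s_i$ are distinct, since $s_i=s_l$ implies $h_*\mu_{a_i}=h_*\mu_{a_l}$ and hence $t_i=t_l$. Let $\Gamma$ and $\Delta$ be the groups generated by the $\tau_i$ and by the $s_i$, respectively. In case (b), $\Gamma$ is dense in $\mathbb R^d$.

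Apply Lemma 14 with $\mathcal A_0=\{a_1,\dots,a_N\}$. It suffices to show that
$$\sigma_{s_i}z=z+\tau_i\quad\text{for all }i\text{ and a.e. }z, \tag{12}$$
because the case $i=2$ is (3).

**Step 1: identities along an orbit.** By (9), for a.e. $z$ and all $\beta\in\Delta$, the number
$$q_\beta(z):=f(\sigma_{\beta+s_i}z-t_i)\,j_{\beta+s_i}(z)\quad\text{does not depend on }i. \tag{13}$$
If $\sigma_\delta-\sigma_{\delta'}$ is constant on a Borel set, then $\operatorname{Leb}(\sigma_\delta E)=\operatorname{Leb}(\sigma_{\delta'}E)$ for all its Borel subsets $E$. Thus $j_\delta=j_{\delta'}$ a.e. on that set. Since $\Gamma$ and $\Delta$ are countable, for a.e. $z$ and all $\delta,\delta'$ we obtain
$$\sigma_\delta z-\sigma_{\delta'}z\in\Gamma\ \Longrightarrow\ j_\delta(z)=j_{\delta'}(z). \tag{14}$$

**Step 2: derivatives in case (b).** In case (a), put $R:=\Omega$ and go to Step 3.

In case (b), invariance of domain shows that $h$ is a homeomorphism onto an open set. By Rademacher's theorem and the area formula (Evans and Gariepy, 2015, Chapter 3), $h$ is a.e. differentiable and
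$$\Lambda(E):=\operatorname{Leb}(h(E))=\int_E|\det Dh|\qquad\text{for Borel }E.$$
Hence the set $R_0$ on which $Dh$ exists and is invertible has positive measure. The measure $\Lambda$ is concentrated on $R_0$, is equivalent to Lebesgue measure there, and is invariant under each $\sigma_\delta$. Therefore the $\Delta$-invariant set
$$R:=\{z\in\Omega:\sigma_\delta z\in R_0\text{ for all }\delta\in\Delta\}$$
differs from $R_0$ by a null set.

The formula $h^{-1}(h(\cdot)+\delta)$ defines $\sigma_\delta$ on an open set containing $\Omega$. This map is differentiable at each $z\in R$, with invertible derivative
$$D_\delta(z):=Dh(\sigma_\delta z)^{-1}Dh(z).$$
The invariance of $\Lambda$ gives $|\det Dh(\sigma_\delta z)|\,j_\delta(z)=|\det Dh(z)|$ a.e., that is,
$$j_\delta=|\det D_\delta|\quad\text{a.e. on }R. \tag{15}$$

Let $u:=\log f$. By (13),
$$\log j_{\beta+s_i}(z)-\log j_\beta(z)=u(\sigma_\beta z-t_1)-u(\sigma_{\beta+s_i}z-t_i)\quad\text{a.e.}$$
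Sum these identities along a path from $0$ to $\delta$ with steps $\pm s_i$. This shows that $\log j_\delta$ agrees a.e. with a function that is defined on an open set containing $\Omega$ and is differentiable at every point of $R$. Let $b_\delta$ be its gradient, with $b_0=0$.

Two functions that agree a.e. on a measurable set have the same derivative at almost every point of that set at which both are differentiable. This follows from Lebesgue's density theorem. We apply it first to the logarithm of (13). For a.e. $z\in R$ and all $\beta$, the vector
$$w_\beta(z):=D_{\beta+s_i}(z)^\top\nabla u(\sigma_{\beta+s_i}z-t_i)+b_{\beta+s_i}(z)\quad\text{does not depend on }i. \tag{16}$$
We apply it next on the sets $\{\sigma_\delta-\sigma_{\delta'}=\gamma\}$, $\gamma\in\Gamma$, using (14). For a.e. $z\in R$ and all $\delta,\delta'$,
$$\sigma_\delta z-\sigma_{\delta'}z\in\Gamma\ \Longrightarrow\ D_\delta(z)=D_{\delta'}(z)\ \text{ and }\ b_\delta(z)=b_{\delta'}(z). \tag{17}$$

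**Step 3: counting parameters.** For $z\in R$, write $x(\delta):=\sigma_\delta z$. The map $x:\Delta\to\mathbb R^d$ is injective because the action is free. Let $K:=\mathbb Q(z,t_1,\dots,t_N)$. By Lemma 15, for a.e. $z$ and all finite $B\subset\Delta$, the set $P:=x(B)-T$ satisfies
$$\operatorname{trdeg}_KJ_f(P)\ge(d+1)|P|,\qquad\text{and hence}\qquad\operatorname{trdeg}_K\,(p,f(p))_{p\in P}\ge|P|. \tag{18}$$
In Steps 3–6 we fix $z\in R$ for which (13), (14) and (18) hold, as well as (15)–(17) in case (b). Almost every $z\in R$ qualifies. We drop $z$ from the notation.

Let $B\subset\Delta$ be finite with $0\in B$. Partition $B$ into classes $B_1,\dots,B_c$, with $c=c(B)$, according to the coset of $\Gamma$ that contains $x(\delta)$. Let $L$ be the field generated over $K$ by $x(\delta)$ and $j_\delta$, $\delta\in B$. Within a class, the points $x(\delta)$ differ by vectors with entries in $K$, and $j_\delta$ is constant by (14). The class of $0$ contributes nothing to $L$, since $x(0)=z$ and $j_0=1$. Therefore
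$$\operatorname{trdeg}_KL\le(d+1)(c-1). \tag{19}$$
All points of $P$ have coordinates in $L$. We claim that
$$|P|\le|B-S|+\theta(c-1). \tag{20}$$

In case (a), (13) gives $f(x(\delta)-t_i)=q_{\delta-s_i}/j_\delta$. So the entries of $(p,f(p))_{p\in P}$ lie in the field generated over $L$ by the numbers $q_\beta$, $\beta\in B-S$. Now (18) and (19) give (20).

In case (b), (13), (15) and (16) give
$$f(x(\delta)-t_i)=\pm\frac{q_{\delta-s_i}}{\det D_\delta},\qquad\nabla u(x(\delta)-t_i)=D_\delta^{-\top}(w_{\delta-s_i}-b_\delta).$$
By (17), the entries of $J_f(P)$ thus lie in the field generated over $K$ by the pairs $(q_\beta,w_\beta)$, $\beta\in B-S$, and by one triple $(x(\delta),D_\delta,b_\delta)$ for each class. For the class of $0$ we can take the triple $(z,I,0)$, which contributes nothing. Hence (18) yields
$$(d+1)|P|\le(d+1)|B-S|+(d^2+2d)(c-1),$$
which is (20).

For a finite nonempty set $E\subset\mathbb R^d$, let
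$$e_S(E):=|E-S|-|E|,\qquad e_T(E):=|E-T|-|E|.$$
Both are translation invariant. Both are at least $N-1$, by the elementary inequality $|E+E'|\ge|E|+|E'|-1$ for finite nonempty subsets of $\mathbb R^d$. The sets $x(B_l)-T$ lie in different cosets of $\Gamma$, so $|P|=|B|+\sum_le_T(x(B_l))$. Thus (20) becomes
$$\sum_{l=1}^{c}\big(e_T(x(B_l))-\theta\big)\le e_S(B)-\theta. \tag{21}$$
Each summand is at least $\eta$. In particular,
$$c(B)\le e_S(B)/\eta. \tag{22}$$

**Step 4: counting defects.** Put $p_i(\beta):=x(\beta+s_i)-t_i$. Call $\beta\in\Delta$ *good* if $p_i(\beta)$ does not depend on $i$, that is, if
$$x(\beta+s_i)=x(\beta)+\tau_i\quad\text{for all }i.$$
Otherwise call $\beta$ *bad*. Let $B^\circ:=\{\beta\in\Delta:\beta+S\subseteq B\}$. We claim that
$$\#\{\text{bad }\beta\in B^\circ\}\le N(d+1)\,(c(B)-1). \tag{23}$$

Let $n$ be the left-hand side. For each bad $\beta\in B^\circ$, choose $i,i'$ with $p_i(\beta)\ne p_{i'}(\beta)$ and join these two points of $P$ by an edge. By (13), the ratio of the values of $f$ at the two endpoints lies in $L$.

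Each of the $N$ maps $p_i$ is injective, so all degrees in this multigraph are at most $N$. It therefore has at least $2n/N$ non-isolated vertices, and hence at most $|P|-n/N$ connected components. Over $L$, one value of $f$ per component generates all values of $f$ on $P$. By (18) and (19),
$$|P|\le(d+1)(c-1)+|P|-n/N,$$
which is (23).

**Step 5: the two groups have the same relations.** The group $\Delta$ is finitely generated, torsion-free and nonzero. We identify it with $\mathbb Z^r$ for some $r\ge1$. As $n\to\infty$, the cubes $Q_n:=\{-n,\dots,n\}^r$ satisfy
$$e_S(Q_n)=o(|Q_n|),\qquad|Q_n\setminus Q_n^\circ|=o(|Q_n|).$$
By (22) and (23), the proportion of bad elements in $Q_n$ tends to zero. By a union bound, every finite subset of $\Delta$ therefore has a translate consisting of good elements.

Given integers $n_1,\dots,n_N$, apply this to the vertex set of a path from $0$ to $\sum_in_is_i$ with steps $\pm s_i$. Along the translated path, a step $\pm s_i$ changes $x$ by $\pm\tau_i$. So for some $\beta\in\Delta$,
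$$x\Big(\beta+\sum_in_is_i\Big)=x(\beta)+\sum_in_i\tau_i .$$
Since $x$ is injective, $\sum_in_is_i=0$ if and only if $\sum_in_i\tau_i=0$. Hence $\tau_i\mapsto s_i$ extends to an isomorphism $\Gamma\to\Delta$. It follows that every finite nonempty set $E$ contained in a coset of $\Gamma$ has a counterpart $E'\subset\Delta$ with
$$|E'|=|E|\quad\text{and}\quad e_S(E')=e_T(E). \tag{24}$$

**Step 6: an extremal set has only one class.** We use a smallest set with small boundary, in the spirit of the isoperimetric method of Hamidoune (1996). Let $\varepsilon:=\eta/(N-1)^2$. Among the finite nonempty sets $B\subset\Delta$ with
$$e_S(B)-\theta<\varepsilon|B|, \tag{25}$$
choose one of least cardinality. Such sets exist because large cubes satisfy (25).

Suppose that $B^\circ=\emptyset$. Then
$$N|B|=\sum_{\beta\in B-S}|(\beta+S)\cap B|\le(N-1)|B-S|,$$
so $e_S(B)\ge|B|/(N-1)$. Since also $e_S(B)\ge N-1$, we get
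$$e_S(B)-\theta\ge e_S(B)\Big(1-\frac\theta{N-1}\Big)\ge\varepsilon|B|,$$
contrary to (25). Hence $B^\circ\ne\emptyset$. After translating $B$, we may assume that $0\in B^\circ\subseteq B$.

Suppose that $c(B)\ge2$. Then every class is smaller than $B$. By (24) and the minimality of $B$, we have $e_T(x(B_l))-\theta\ge\varepsilon|B_l|$ for each $l$. Summing over $l$ and using (21) gives $e_S(B)-\theta\ge\varepsilon|B|$, again contrary to (25).

Thus $c(B)=1$, and (23) shows that $0$ is good. This means that $\sigma_{s_i}z=z+\tau_i$ for all $i$.

**Step 7: conclusion.** We have proved the identity in (12) for a.e. $z\in R$. In case (a), $R=\Omega$ and we are done. In case (b), $R$ is invariant under each $\sigma_{s_i}$, so $R+\tau_i=R$ up to a null set. Since $\Gamma$ is dense, Lemma 13 shows that the indicator function of $R$ is a.e. constant. As $R$ has positive measure, its complement is null. This proves (12). ∎

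### C.8 Proof of Corollary 10

(i) Combine Theorem 9 with Propositions 2(iii) and 7(i).

(ii) With at most $d+1$ points, the group of shifts has at most $d$ generators and is not dense. For the second claim we use Kronecker's theorem. It states that a basis $v_1,\dots,v_d$ and a vector $\sum_i\alpha_iv_i$ generate a dense subgroup if $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Thus almost every $(d+1)$-tuple of vectors generates a dense subgroup. The linear map $(a_i)_{i\le d+2}\mapsto(M_0(a_i-a_1))_{i\ge2}$ is onto, so preimages of null sets are null.

(iii) Necessity is Proposition 4. For sufficiency, let $a^\star\in\mathcal A^\star$, and let primes denote a second SCM in Setting 1 with the same law of $(A,X,Y)$. Let $\phi:=(g_0')^{-1}$, extended by zero. Since $X\in\operatorname{Im}(g_0')$ a.s., the map $\phi\circ g_0$ is injective outside a null set. By Remark 12(ii), we can turn $\phi$ into an encoder for the first model while leaving $\phi(X)$ a.s. unchanged.

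Conditions (6) and (4) depend only on the law of $(A,X,Y)$. The second model shows that they hold with $W=M_0'$ and $\nu=\ell'$. By Theorems 9 and 3, the left-hand side of (5) has the law of $Y$ under $\mathrm{do}(A=a^\star)$ in the first model. In the second model, the same function of $(A,X,Y)$ equals $\ell'(M_0'a^\star+V')+U'$. The two interventional laws therefore coincide. ∎

### C.9 Proof of Theorem 11

Let $n:=d+2$ and $c_i:=M_0a_i/2$. Since $M_0$ is onto, it suffices to exclude a null set of tuples $(c_1,\dots,c_n)$.

**Step 1: $d+2$ shifts separate points.** We use a dimension count of the kind found in Sontag (2002). We claim that, for a.e. $(c_1,\dots,c_n)$ and a.e. $z$, there are no $z'\ne z$ and $\rho>0$ with
$$f(z'-c_i)=\rho f(z-c_i)\quad\text{for all }i\le n. \tag{26}$$

Fix $z$, and let $\Phi(z',\rho,c):=f(z'-c)-\rho f(z-c)$. For $z'\ne z$, this function does not vanish identically in $c$. Otherwise integration would give $\rho=1$, and the density $f$ would have a nonzero period, which is impossible. By analyticity, at every zero of $\Phi$ with $z'\neq z$ there is thus a multi-index $\alpha$ with $\partial_c^\alpha\Phi=0$ and $\nabla_c\partial_c^\alpha\Phi\ne0$.

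It follows that the solutions $(z',\rho,c_1,\dots,c_n)$ of (26) are covered by the countably many sets
$$\big\{\partial_c^{\alpha_i}\Phi(z',\rho,c_i)=0\ \text{ and }\ \nabla_c\partial_c^{\alpha_i}\Phi(z',\rho,c_i)\ne0\ \text{ for all }i\le n\big\}.$$
Among $c_1,\dots,c_n$, the $i$th equation involves only $c_i$, so the $n$ differentials are linearly independent. Each of these sets is therefore a manifold of dimension $(d+1)+nd-n=nd-1$. Its projection to $(c_1,\dots,c_n)$ is null. The set of $(z,c_1,\dots,c_n)$ for which (26) has a solution is $\sigma$-compact, and the claim follows from Fubini's theorem.

**Step 2: the encoder is affine.** Fix $(c_1,\dots,c_n)$ as in Step 1. By Kronecker's theorem (Section C.8), we may also assume that the vectors $c_l-c_1$ generate a dense subgroup. Let $\phi$ be residual invariant with matrix $W$. Apply Lemma 14 to the midpoints $a_{il}:=(a_i+a_l)/2$, for which $M_0a_{il}=c_i+c_l$.

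Fix $l$. The vector $\delta:=W(a_{il}-a_{i1})=W(a_l-a_1)/2$ does not depend on $i$. Equation (9) with $\beta=0$ gives
$$f(\sigma_\delta z-c_l-c_i)\,j_\delta(z)=f(z-c_1-c_i)\quad\text{for all }i\text{ and a.e. }z.$$
By Step 1, $\sigma_\delta z-c_l=z-c_1$ for a.e. $z$. In other words, $h(z+c_l-c_1)=h(z)+\delta$ a.e. Since this holds for every $l$, Lemma 13 gives $h(z)=Hz+c$ a.e. The matrix $H$ is invertible because $h$ is injective.

For $a,a'\in\operatorname{supp}(A)$, the measure $h_*\mu_a$ is now the translate of $h_*\mu_{a'}$ by $HM_0(a-a')$. By Lemma 14(i), this vector equals $W(a-a')$, so $\phi$ is equivariant with matrix $W$.

Finally, if $\operatorname{supp}(A)$ contains a ball, choose $a_1,\dots,a_n$ in that ball with $(a_1,\dots,a_n)$ outside the exceptional null set. All midpoints then lie in $\operatorname{supp}(A)$. ∎
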